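# Scale Normalization Under Delayed Feedback: When an Exact Volatility Forecast Makes Conformal Intervals Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals for heteroskedastic residuals are often multiplied by an estimate of the residual scale. El Halabi and Brandt found that using the current scale becomes harmful as the forecast delay $\tau$ grows, and suggested forecasting the scale instead. We ask whether an exact forecast helps. We answer this for Gaussian GARCH(1,1) residuals with multiplier $A=a\eta^2+b$ and the forecasts $(\mathbb E[\sigma_{t+\tau}^p\mid\mathcal F_t])^{1/p}$, $0<p\le2$. With a fixed amount of damping, normalization can improve the interval score at long delays if and only if $\mathbb E[A^{p/2}\log A]<0$ and $\mathbb EA^p<1$, with equality allowed in the second condition when $p=2$. Otherwise it loses more than any method could gain. In particular, when $(a+b)^2+2a^2>1$, the true conditional variance gives a worse score than a constant interval. This holds uniformly over calibration windows and over the step size of delayed adaptive conformal inference, provided its level is capped below one. For integrated GARCH the loss has order $1/\tau$, although the attainable gain is exponentially small. We also determine the exact order of that gain.

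## 1 Introduction

Adaptive conformal inference (ACI) controls the long-run miscoverage of prediction intervals by adjusting their nominal level online (Gibbs and Candès, 2021). El Halabi and Brandt (2026) study its $\tau$-delayed version, $\tau$-DACI, and organize its performance by the ratio of the delay to a memory length. For GARCH(1,1) residuals they compare two oracle normalizations. Multiplying the interval by the current scale $\sigma_t$ helps at short delays and hurts at long ones. Multiplying it by the target scale $\sigma_{t+\tau}$ continues to help, but requires future information. They suggest that good forecasts of $\sigma_{t+\tau}$ might recover some of this benefit.

The obvious candidate is the square root of $\mathbb E[\sigma_{t+\tau}^2\mid\mathcal F_t]$. It uses the whole past, and it discounts the current scale according to exactly the memory length used in their diagnostic. We ask whether normalizing by this forecast, with the true parameters, is better than not normalizing at all. If it is not, which forecast should replace it?

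The answer depends on more than persistence. After a burst of volatility, the conditional mean of the future variance is held up by rare paths on which the burst survives. An interval with a fixed miscoverage level should ignore those paths. When bursts are frequent enough, the unnecessary width outweighs everything that the forecast contributes.

**Related work:** Normalized conformal scores are standard. Lei et al. (2018) divide by a conditional mean absolute deviation, and Gibbs and Candès (2021) use a GARCH forecast. Cho and Matteson (2026) analyze GARCH-based intervals one step after a volatility jump. Zaffran et al. (2022) study how the ACI step size affects interval length without delay.

In econometrics, Baillie and Bollerslev (1992) study the non-Gaussian multi-step predictive law of GARCH models. Nelson (1990) shows that the persistence of volatility shocks depends on the moment used to measure it. Mikosch and Stărică (2000) show that sample autocorrelations are unreliable under heavy GARCH tails. Christoffersen and Diebold (2000) find empirically that volatility forecastability decays quickly with the horizon. Our measure of attainable gain is a loss-based predictability measure in the sense of Diebold and Kilian (2001). To our knowledge, no earlier result determines when a correctly specified scale forecast worsens the interval score.

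Our proofs combine exponential tilting with estimates for random walks below a barrier. This technique comes from branching processes in random environments and exponential functionals (Guivarc'h and Liu, 2001; Geiger et al., 2003; Li and Xu, 2018). Those results fix the starting point. We average over a heavy-tailed starting point, which produces additional regimes. These have a continuous-time counterpart in the spectrum of the inverse-gamma diffusion (Wong, 1964).

**Contributions:**

1. **A necessary and sufficient condition for normalization:** Theorem 1 classifies every power-mean forecast with $0<p\le2$, including all boundary cases.
2. **A lower bound that adaptive calibration cannot remove:** Theorem 2 extends the heavy-tailed failure to sliding windows and $\tau$-DACI, uniformly in the window length and step size.
3. **The exact order of the attainable gain:** Theorem 3 supplies the benchmark for the first two results and identifies the memory length relevant to the interval score.

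## 2 Forecasting Setup

The residuals follow the strictly stationary process
$$
\varepsilon_t=\sigma_t\eta_t,\qquad \sigma_{t+1}^2=\omega+a\varepsilon_t^2+b\sigma_t^2,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),
$$
where $\omega,a>0$, $b\ge0$ and $\rho:=a+b\le1$. The integrated case $\rho=1$ is included (Nelson, 1990). The information at time $t$ is $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$. It determines $\sigma_{t+1}$ because $b<1$.

Define
$$
A=a\eta^2+b,\qquad m(s)=\mathbb EA^s .
$$
The function $m$ is strictly log-convex and unbounded, with $m(0)=1$ and $m(1)=\rho$. Hence there is a unique $\kappa\ge1$ with $m(\kappa)=1$, and $m$ has a unique minimizer $s_0\in(0,\kappa)$. The number $\kappa$ is the tail index of $\sigma_t^2$. Since $m(2)=\rho^2+2a^2$, we have $\kappa<2$ exactly when $\rho^2+2a^2>1$. The residuals then have an infinite fourth moment.

**Interval score:** Fix $\alpha\in(0,1)$. An $\mathcal F_t$-measurable interval $[l,u]$ has expected score
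$$
\mathcal S([l,u])=\mathbb E\Big[u-l+\tfrac2\alpha(l-\varepsilon_{t+\tau})_++\tfrac2\alpha(\varepsilon_{t+\tau}-u)_+\Big].
$$
The best constant interval is $[-q,q]$, where $\mathbb P(|\varepsilon_t|>q)=\alpha$. It is the unnormalized conformal interval with an infinite calibration window. We denote its score by $\mathcal S_0$ and define the *attainable gain*
$$
\Delta_\tau=\mathcal S_0-\inf_{[l,u]}\mathcal S([l,u]),
$$
where the infimum runs over all $\mathcal F_t$-measurable intervals.

**Scale forecasts:** For $0<p\le2$, let
$$
\hat\sigma_{t+\tau}=\big(\mathbb E[\sigma_{t+\tau}^p\mid\mathcal F_t]\big)^{1/p}.
$$
Thus $p=2$ forecasts the variance and $p=1$ forecasts the standard deviation. We normalize by $\hat\sigma^{\theta}$, where the damping exponent $\theta\in(0,1]$ does not depend on $\tau$. Ordinary normalization corresponds to $\theta=1$.

We write $x_\tau\asymp y_\tau$ if $x_\tau/y_\tau$ lies between two positive constants for all large $\tau$.

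## 3 Normalization by a Scale Forecast

### 3.1 A Necessary and Sufficient Condition

**Problem setup:** For a deterministic multiplier $Q\ge0$, let
$$
\mathcal C(Q)=\big[-Q\hat\sigma_{t+\tau}^\theta,\;Q\hat\sigma_{t+\tau}^\theta\big].
$$
Conformal calibration with an infinite window selects the multiplier $Q_\tau$ that gives coverage exactly $1-\alpha$.

**Main result (Theorem 1):** *Consider the condition*
$$
\boxed{\;\mathbb E[A^{p/2}\log A]<0\qquad\text{and}\qquad
\begin{cases}\mathbb EA^p<1,&p<2,\\ \mathbb EA^2\le1,&p=2.\end{cases}\;}\tag{1}
$$

*(a) If (1) holds, there are $c,\theta_0,\tau_0>0$ such that, for all $\theta\le\theta_0$ and $\tau\ge\tau_0$,*
$$
\mathcal S(\mathcal C(Q_\tau))\le\mathcal S_0-c\,\theta\,\Delta_\tau .
$$

*(b) If (1) fails, then for every $\theta\in(0,1]$,*
$$
\frac{\inf_{Q\ge0}\mathcal S(\mathcal C(Q))-\mathcal S_0}{\Delta_\tau}\longrightarrow+\infty\qquad(\tau\to\infty).
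$$

Appendix A.5 gives the proof. In case (a), the interval has exact marginal coverage and collects a fixed fraction of the attainable gain. In case (b), it is worse than the constant interval even with the best multiplier. Condition (1) holds for all small $p$, so forecasting a sufficiently low power of the scale always avoids case (b).

To see the mechanism, take $p=2$ and $\rho<1$. The forecast discounts the current variance by about $\rho^\tau$, whereas a typical path discounts it by about $e^{\tau\mathbb E\log A}$, which is much smaller. A current variance that is a large multiple of $\rho^{-\tau}$ therefore widens the interval while barely changing the target quantile. Such states have probability of order $\rho^{\kappa\tau}$, which dominates $\Delta_\tau$ when $\kappa<2$.

### 3.2 Sliding Windows and $\tau$-DACI

**Problem setup:** We now calibrate on the $R$ most recent scores $\varepsilon_i/\hat\sigma_i^\theta$, $t-R<i\le t$. Fix $\bar\alpha\in(0,1)$. A *calibration rule* is any $\mathcal F_t$-measurable interval $J_t$ that contains at least a fraction $1-\bar\alpha$ of these scores. The issued interval is $\hat\sigma_{t+\tau}^\theta J_t$.

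For $\tau$-DACI, $J_t$ runs between the empirical quantiles of orders $\alpha_{t+\tau}/2$ and $1-\alpha_{t+\tau}/2$, where
$$
\alpha_{t+\tau}=\alpha_t+\gamma(\alpha-\mathrm{err}_t)
$$
and $\mathrm{err}_t$ indicates a miss at time $t$. This is a calibration rule for every $\gamma\ge0$, provided the level used is capped at $\bar\alpha$, for example at $0.99$. Clipping the level from below or choosing $\gamma$ adaptively is also allowed.

Put $\lambda_\tau=m(p/2)^{2\tau/p}$, except that $\lambda_\tau=1/\tau$ when $p=2$ and $\rho=1$.

**Main result (Theorem 2):** *Suppose that $\kappa<2$ and $\kappa\le p\le2$, and fix $\theta$ and $\bar\alpha$. Then $\Delta_\tau=o(\lambda_\tau^\kappa)$. Moreover, there are $c,\tau_0>0$ such that, for all $\tau\ge\tau_0$, all $R\ge1$ and all calibration rules,*
$$
\mathcal S(\hat\sigma_{t+\tau}^\theta J_t)\ge\mathcal S_0+c\,\lambda_\tau^\kappa .\tag{2}
$$
*For $p=2$ and $\theta=1$, the best deterministic multiplier satisfies*
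$$
\inf_{Q\ge0}\mathcal S(\mathcal C(Q))-\mathcal S_0\asymp
\begin{cases}\rho^{\kappa\tau},&\rho<1,\\ 1/\tau,&\rho=1.\end{cases}\tag{3}
$$

Appendix A.6 gives the proof. A finite window has an estimation cost with or without normalization, so the content of (2) is its uniformity. No choice of $R$ and $\gamma$, even one tuned separately for each delay, brings the normalized procedure back to $\mathcal S_0$.

## 4 The Attainable Gain and the Memory Length

**Main result (Theorem 3):** *Let $s_*=\min\{1,\kappa/2,s_0\}$. Then*
$$
\Delta_\tau\asymp\tau^{\xi}\,m(s_*)^{2\tau},\tag{4}
$$
*where $\xi$ depends on which terms attain the minimum:*

| Minimum attained by | $1$ | $\kappa/2$ | $s_0$ | $1$ and $\kappa/2$ | $1$ and $s_0$ | $\kappa/2$ and $s_0$ | all three |
|---|---|---|---|---|---|---|---|
| $\xi$ | $0$ | $-1/2$ | $-3$ | $1$ | $-1$ | $-3/2$ | $-1/2$ |

*In addition, with $z_\alpha=\Phi^{-1}(1-\alpha/2)$, for every $\tau\ge1$,*
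$$
\Delta_\tau/\mathcal S_0\le2e^{z_\alpha^2/2}\,m(1/2)^{\tau-1}.\tag{5}
$$

Appendix A.4 gives the proof.

For Gaussian AR(1) residuals with memory length $L$, the optimal score is proportional to the conditional standard deviation. The relative gain is therefore $1-\sqrt{1-e^{-2\tau/L}}\asymp e^{-2\tau/L}$. By (4), the corresponding memory length for GARCH is
$$
L_*=-1/\log m(s_*).
$$
When $s_*=1$, this equals the length $L_{\rm vol}=-1/\log\rho$ of El Halabi and Brandt.

The two lengths separate if $a$ is held fixed and $\rho\uparrow1$, which is how their experiments vary persistence. Then $L_{\rm vol}\to\infty$, but
$$
m(1/2)\le\mathbb E(1-a+a\eta^2)^{1/2}<1 .
$$
By (5), the relative gain at $\tau=\lceil rL_{\rm vol}\rceil$ tends to zero for every $r>0$. Along this family, the relative gain cannot collapse onto a nonzero function of $\tau/L_{\rm vol}$.

## 5 Examples

El Halabi and Brandt take $a=0.1$ and four persistence levels.

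| $\rho$ | $0.5$ | $0.9$ | $0.95$ | $0.99$ |
|---|---|---|---|---|
| $m(2)$ | $0.27$ | $0.83$ | $0.9225$ | $1.0001$ |
| Condition (1), $p=2$ | holds | holds | holds | fails |
| Condition (1), $p=1$ | holds | holds | holds | holds |

The entries follow once we know that $m'(1)<0$. In the first three columns, convexity gives $m'(1)<m(2)-m(1)<0$. In the last, Taylor expansion of $x\log x$ about $\rho$, with $A\ge b$, gives
$$
m'(1)\le\rho\log\rho+\frac{a^2}{\rho}-\frac{4a^3}{3\rho^2}+\frac{5a^4}{b^3}<-0.0004 .
$$
Their most persistent process thus admits a forecast of $\sigma$ but not of $\sigma^2$. It lies very close to the boundary, and we make no claim about the delays that they simulate.

This example shows that the second part of (1) is not implied by the first. The first part is not implied by the second either. For $b=0$ we have $m(s)=(2a)^s\Gamma(s+\frac12)/\Gamma(\frac12)$. Then $(\log m)'$ is strictly concave and integrates to zero over $[0,\kappa]$, so $2s_0<\kappa$. When $\kappa<2$, every $p\in[2s_0,\kappa)$ violates only the first part.

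## 6 Conclusion

An exact forecast of the future scale need not be a useful normalizer. Under GARCH(1,1), two moment conditions decide whether a given power-mean forecast can help at long delays. Beyond the fourth-moment boundary the usual variance forecast is harmful, and adaptive calibration does not repair it. A damped forecast of a sufficiently low power recovers a fixed fraction of the attainable gain.

Apart from (5), these results are asymptotic in the delay, and they assume known parameters. They do not locate the first delay at which normalization becomes harmful. They also do not determine the best damping exponent when (1) holds.

## Appendix A: Proofs for Normalization Under Delayed Feedback

### A.1 Notation and Cited Results

By scaling, we may take $\omega=1$. Write $n=\tau-1$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $R$ or the calibration rule. Unless stated otherwise, $n$ is large.

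Let $X_t=\sigma_t^2-1\ge0$, and let $X,X'$ be independent copies of $X_t$. For independent copies $A_1,A_2,\dots$ of $A$, put
$$
\Pi_k=A_1\cdots A_k=e^{S_k},\qquad U_n=\sum_{k=0}^n\Pi_k,\qquad M_n=\max_{0\le k\le n}S_k,
$$
with $S_0=0$. Iterating the recursion shows that, given $\mathcal F_t$ with $X_{t+1}=x$,
$$
\sigma_{t+\tau}^2\overset d=U_n+\Pi_nx .
$$
Also, $1+X\overset d=U_\infty$ and $\mathbb E\log A<0$. We use three published results.

**Tail estimate** (Kesten, 1973; Goldie, 1991). We have $\mathbb P(X>x)\sim cx^{-\kappa}$ as $x\to\infty$. Comparison with a Pareto variable gives, uniformly over nondecreasing $H\ge0$,
$$
\mathbb EH(X)\asymp\int_0^\infty H(e^y)e^{-\kappa y}\,dy.\tag{6}
$$

**Concentration estimate** (Petrov, 1995, Chapter 2). A random walk with nondegenerate i.i.d. steps satisfies
$$
\sup_y\mathbb P(S_n\in[y,y+1])\le Cn^{-1/2}.\tag{7}
$$

**Barrier estimates** (collected in Aïdékon, 2013, equations (2.7), (2.8), (2.10) and (2.15) of the arXiv version). A centered nonlattice walk with finite variance satisfies, for all $u,z,n\ge0$,
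$$
\mathbb P(M_n\le u)\le C(1+u)(n+1)^{-1/2},\tag{8}
$$
$$
\mathbb P(M_n\le u,\ u-S_n\in[z,z+1])\le C(1+u)(1+z)(n+1)^{-3/2}.\tag{9}
$$
For large $n$, it also satisfies
$$
\mathbb P(M_n\le0)\ge cn^{-1/2},\qquad \mathbb P(M_n\le0,\ S_n\ge-1)\ge cn^{-3/2}.\tag{10}
$$

For $s>0$, let $\mathbb P^{(s)}$ make the $A_k$ independent with density $A^s/m(s)$ relative to their original law. For a nonnegative function $F$ of $A_1,\dots,A_n$,
$$
\mathbb EF=m(s)^n\,\mathbb E^{(s)}[e^{-sS_n}F].\tag{11}
$$
Under $\mathbb P^{(s)}$, the steps have a continuous law with mean $m'(s)/m(s)$ and finite variance, and $\mathbb E^{(s)}e^{S_1}<\infty$.

Write $\tilde{\mathbb P}=\mathbb P^{(s_*)}$ and $\mu=-\tilde{\mathbb E}S_1$. Then $\mu\ge0$, with equality exactly when $s_*=s_0$. Set $\chi_n=1$ if $\mu>0$, and $\chi_n=n^{-1/2}$ if $\mu=0$. The table in Theorem 3 can be rewritten as
$$
n^\xi\asymp\begin{cases}
\chi_n^2,&s_*=1,\ \kappa>2,\\
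\chi_n^2(\mu n+\sqrt n),&s_*=1,\ \kappa=2,\\
\chi_n^2n^{-1/2},&s_*<1,\ \kappa=2s_*,\\
n^{-3},&s_*<1,\ \kappa>2s_*.
\end{cases}\tag{12}
$$
In the last case, $\mu=0$. Finally, put $v_n=n^\xi m(s_*)^{2n}$.

### A.2 Estimates for the Tilted Walk

Fix $\zeta>0$. Let $Z_n=M_n-S_n$ and $\nu_n(I)=\tilde{\mathbb E}[e^{-\zeta M_n};Z_n\in I]$.

**Lemma 1.** *(a) We have*
$$
\nu_n([0,\infty))\le C\chi_n,\qquad \sup_z\nu_n([z,z+1])\le C\chi_nn^{-1/2},\qquad \int(1+z)\,\nu_n(dz)\le C\chi_n(\mu n+\sqrt n).
$$
*If $\mu=0$, then also $\nu_n([z,z+1])\le C(1+z)n^{-3/2}$ for $z\ge0$.*

*(b) There are $K$ and $0<c_1<c_2$ such that, with $I_n=[\mu n+c_1\sqrt n,\ \mu n+c_2\sqrt n]$,*
$$
\tilde{\mathbb P}(U_n\le K,\ -S_n\in I_n)\ge c\chi_n .
$$
*If $\mu=0$, then also $\tilde{\mathbb P}(U_n\le K,\ -1\le S_n\le0)\ge cn^{-3/2}$.*

**Step 1: Decomposition by the maximum:** On $\{u-1\le M_n<u\}$ we have $Z_n\le u-S_n\le Z_n+1$. Hence
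$$
\nu_n([z,z+1])\le C\sum_{u=1}^\infty e^{-\zeta u}\,\tilde{\mathbb P}(M_n\le u,\ u-S_n\in[z,z+2]).\tag{13}
$$

**Step 2: Negative drift:** Suppose that $\mu>0$. The total mass is at most one, and the local bound follows from (7) and (13). The integral in (a) is at most $C+\tilde{\mathbb E}|S_n|\le Cn$.

For (b), take $c_1=1$ and $c_2=2$. By the central limit theorem, $\tilde{\mathbb P}(-S_n\in I_n)$ has a positive limit. Since $U_n\le U_\infty<\infty$ almost surely, a large $K$ gives the claim.

**Step 3: Upper bounds with zero drift:** The total mass is bounded by (8) and the decomposition in Step 1. The last assertion of (a) follows from (9) and (13). Applying (8) to the first half of the walk and (7) to the second bounds the probability in (13) by $C(1+u)/n$. This gives the uniform local bound.

Let $T$ be the first time that $S_k>u$. Optional stopping at $T\wedge n$, the inequality $y\le e^y$, and (9) give
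$$
\begin{aligned}
\tilde{\mathbb E}[u-S_n;M_n\le u]&=u+\tilde{\mathbb E}[S_T-u;T\le n]\\
&\le u+C\sum_{k<n}\tilde{\mathbb E}[e^{-(u-S_k)};M_k\le u]\le C(1+u).
\end{aligned}\tag{14}
$$
Summing against $e^{-\zeta u}$ bounds the integral in (a) by a constant.

**Step 4: Lower bounds with zero drift:** For the $k$th term of $U_n$, split according to the unit interval $[z,z+1]$ containing $-S_k$. Using (9) before time $k$ and (8) afterwards yields
$$
\tilde{\mathbb E}[U_n;M_n\le0]\le C\sum_{k=0}^n\sum_{z=0}^\infty\frac{e^{-z}(1+z)^2}{(k+1)^{3/2}(n-k+1)^{1/2}}\le Cn^{-1/2}.
$$
Using (9) on both parts gives $\tilde{\mathbb E}[U_n;M_n\le0,S_n\ge-1]\le Cn^{-3/2}$ in the same way.

For large $K$, Markov's inequality and (10) now give the last assertion of (b), as well as
$$
\tilde{\mathbb P}(M_n\le0,\ U_n\le K)\ge cn^{-1/2}.\tag{15}
$$
This argument used only (8)–(10), so (15) also holds for the walk $-S$.

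By (9), the part of this event on which $-S_n<c_1\sqrt n$ has probability at most $C(1+c_1\sqrt n)^2n^{-3/2}$. By (14), the part on which $-S_n>c_2\sqrt n$ has probability at most $C/(c_2\sqrt n)$. Taking $c_1$ small and $c_2$ large completes the proof. ∎

### A.3 The Variance of a Long-Horizon Forecast

**Lemma 2.** *Let $g$ be continuously differentiable on $[1,\infty)$, with $0<g'(v)\le Cv^{s'-1}$ for some $s'\in(0,s_*)$. Then $G_n(x)=\mathbb Eg(U_n+\Pi_nx)$ satisfies $\operatorname{Var}G_n(X)\asymp v_n$.*

Write $s=s_*$, and take $\zeta=s-s'$ in Lemma 1.

**Step 1: A pointwise upper bound:** For $v\ge v_0\ge1$ and $w\ge0$,
$$
g(v+w)-g(v)\le Cv_0^{s'}\min\{w/v_0,\ (w/v_0)^{s'}\}.
$$
Take $v=U_n$, $v_0=e^{M_n}$ and $w=e^{S_n+y}$, so that $w/v_0=e^{y-Z_n}$. Apply (11), writing $e^{-sS_n}=e^{sy}e^{-sM_n}e^{-s(y-Z_n)}$. This gives
$$
G_n(e^y)-G_n(0)\le Cm(s)^ne^{sy}\,\overline j(y),\qquad \overline j(y)=\int\psi(y-z)\,\nu_n(dz),
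$$
where $\psi(w)=\min\{e^{(1-s)w},e^{-\zeta w}\}\le1$. By (6),
$$
\operatorname{Var}G_n(X)\le\mathbb E\big(G_n(X)-G_n(0)\big)^2\le Cm(s)^{2n}\int_0^\infty e^{-(\kappa-2s)y}\,\overline j(y)^2\,dy.\tag{16}
$$

**Step 2: Evaluating the upper bound:** If $s=1$, Lemma 1(a) gives
$$
\sup\overline j\le C\chi_n,\qquad \int_0^\infty\overline j\le C\int(1+z)\,\nu_n(dz)\le C\chi_n(\mu n+\sqrt n).
$$
The integral in (16) is therefore at most $Cn^\xi$ in the first two cases of (12).

If $s<1$, then $\psi$ decays exponentially in both directions. Thus $\sup\overline j\le C\chi_nn^{-1/2}$ and $\int\overline j\le C\chi_n$, which settles the third case. In the fourth case, Lemma 1(a) gives $\overline j(y)\le C(1+y)n^{-3/2}$, so the integral is at most $Cn^{-3}$.

**Step 3: A pointwise lower bound:** Fix $x_0\ge1$ with $\mathbb P(X\le x_0)\ge1/2$, and put $y_0=\log(2x_0)$. For $y\ge y_0$, let
$$
E_y=\{U_n\le K,\ S_n+y\le y_0+1\}.
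$$
On $E_y$, the points $U_n+\Pi_ne^y$ and $U_n+\Pi_nx_0$ lie in a fixed compact set and differ by at least $e^{S_n+y}/2$. Since $g'$ is bounded below there, (11) gives
$$
G_n(e^y)-G_n(x_0)\ge c\,m(s)^ne^{sy}\,\underline j(y),\qquad \underline j(y)=\tilde{\mathbb E}\big[e^{(1-s)(S_n+y)};E_y\big].
$$
Restrict the identity $\operatorname{Var}G_n(X)=\frac12\mathbb E(G_n(X)-G_n(X'))^2$ to $\{X>2x_0,\ X'\le x_0\}$. Monotonicity of $G_n$ and (6) yield
$$
\operatorname{Var}G_n(X)\ge c\,m(s)^{2n}\int_{y_0}^\infty e^{-(\kappa-2s)y}\,\underline j(y)^2\,dy .
$$

**Step 4: Evaluating the lower bound:** We apply Lemma 1(b). If $s=1$, then $\underline j(y)\ge c\chi_n$ for $y_0\le y\le\mu n+c_1\sqrt n$. This gives the first two cases of (12).

In the third case, each outcome with $U_n\le K$ and $-S_n\in I_n$ contributes at least one for every $y\in[-S_n,-S_n+1]$. Hence $\int_{I_n+[0,1]}\underline j\ge c\chi_n$. This range has length $O(\sqrt n)$, so the Cauchy–Schwarz inequality gives $\int\underline j^{\,2}\ge c\chi_n^2n^{-1/2}$.

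In the fourth case, $\underline j\ge cn^{-3/2}$ on $[y_0,y_0+1]$. ∎

### A.4 Proof of Theorem 3

**Step 1: The conditional score:** Let $Y_x=(U_n+\Pi_nx)^{1/2}\eta$, with $\eta$ independent of the $A_k$. Its density $f_x$ is at most one. Define
$$
\mathcal R_x(u)=u+\tfrac2\alpha\mathbb E(Y_x-u)_+,\qquad \delta(x)=\mathbb P(Y_x>q)-\alpha/2 .
$$
By symmetry, the conditional score of $[l,u]$ given $X_{t+1}=x$ is $\mathcal R_x(u)+\mathcal R_x(-l)$. We have $|\mathcal R_x'|\le2/\alpha$, $\mathcal R_x'(q)=-2\delta(x)/\alpha$ and $\mathcal R_x''=2f_x/\alpha$. Hence
$$
\mathcal R_x(u)-\mathcal R_x(q)\le-\tfrac2\alpha\delta(x)(u-q)+\tfrac1\alpha(u-q)^2.\tag{17}
$$

Let $h(v)=1-\Phi(q/\sqrt v)$. Then $\delta(x)=\mathbb Eh(U_n+\Pi_nx)-\alpha/2$ and $0<h'(v)\le Cv^{-3/2}$. Stationarity and Lemma 2 give
$$
\mathbb E\delta(X)=0,\qquad \mathbb E\delta(X)^2\asymp v_n.\tag{18}
$$
Taking $u=-l=q+\min\{1,q\}\delta(x)$ in (17) proves that $\Delta_\tau\ge cv_n$.

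**Step 2: Ordinary states:** Jensen's inequality gives $\log m(s_*)>s_*\mathbb E\log A\ge\frac\kappa2\mathbb E\log A$. We can therefore choose $\beta$ with
$$
-\tfrac2\kappa\log m(s_*)<\beta<-\mathbb E\log A .
$$
Call $x$ *ordinary* if $x\le e^{\beta n}$. By the tail estimate,
$$
\mathbb P(X>e^{\beta n})\le\mathbb E\big[(Xe^{-\beta n})^{1/2};X>e^{\beta n}\big]\le Ce^{-\kappa\beta n}=o(v_n).\tag{19}
$$

The law of large numbers gives $e^{\beta n}\Pi_n\to0$ almost surely. Thus $U_n+\Pi_nx\to U_\infty$ uniformly over ordinary $x$. By bounded convergence, $\delta(x)\to0$ and $\|f_x-f\|_\infty\to0$ uniformly over ordinary $x$. Here $f$ is the density of $\varepsilon_t$, which is positive and continuous.

It follows that $\mathcal R_x''\ge c$ on $[q-1,q+1]$. Taylor's theorem then gives, on this interval,
$$
\mathcal R_x(u)-\mathcal R_x(q)\ge c\min\{1,(u-q)^2\}-C\delta(x)^2.\tag{20}
$$
The right side is positive at $u=q\pm1$. By convexity, (20) holds for all $u$, and the minimizer $q(x)$ of $\mathcal R_x$ is at most $q+1$.

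**Step 3: The remaining states:** For $x>e^{\beta n}$ we have $U_n+\Pi_nx\le xe^{-\beta n}(U_n+\Pi_ne^{\beta n})$. Since $q(x)$ is the $(1-\alpha)$-quantile of $|Y_x|$, this implies
$$
0<q(x)\le(q+1)(xe^{-\beta n})^{1/2}.
$$
Also, $\mathcal R_x(u)-\mathcal R_x(q)\ge-\frac2\alpha|q(x)-q|$. Hence (20) holds for these states with $(xe^{-\beta n})^{1/2}$ in place of $\delta(x)^2$.

Taking expectations and using (18) and (19), every $\mathcal F_t$-measurable interval satisfies
$$
\boxed{\;\mathcal S([l,u])-\mathcal S_0\ge c\,\mathbb E\big[\min\{1,(u-q)^2\}+\min\{1,(l+q)^2\}\big]-Cv_n.\;}\tag{21}
$$
In particular, $\Delta_\tau\le Cv_n$. This proves (4).

**Step 4: The bound for every delay:** Construct $\varepsilon'$ from the same future innovations as $\varepsilon_{t+\tau}$, replacing $X_{t+1}$ by an independent copy. Then $\varepsilon'$ has the stationary law and is independent of $\mathcal F_t$. Every interval therefore has expected score at least $\mathcal S_0$ against $\varepsilon'$. The score is $(2/\alpha)$-Lipschitz in the outcome, so
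$$
\Delta_\tau\le\tfrac2\alpha\,\mathbb E|\eta|\;\mathbb E\Pi_n^{1/2}\;\mathbb E|X-X'|^{1/2}\le\tfrac4\alpha\sqrt{2/\pi}\;m(1/2)^n\,\mathbb E\sigma_t .
$$
A forecaster who knows $\sigma_{t+\tau}$ has optimal score $\frac4\alpha(2\pi)^{-1/2}e^{-z_\alpha^2/2}\,\mathbb E\sigma_t$, which is at most $\mathcal S_0$. Dividing gives (5). ∎

### A.5 Proof of Theorem 1

From now on, $G_n(x)=\mathbb E(U_n+\Pi_nx)^{p/2}$, so that $\hat\sigma_{t+\tau}^p=G_n(X_{t+1})$. Condition (1) says that $p<2s_0$ and that either $p<\kappa$ or $p=\kappa=2$.

Steps 1–3 assume (1) and $\theta\le p/2$. Their constants do not depend on $\theta$.

**Step 1: The size of the normalizer's fluctuations:** Let $\bar g=\mathbb E\sigma_t^p<\infty$, and define
$$
d(x)=G_n(x)/\bar g-1,\qquad w(x)=(1+d(x))^{\theta/p}-1 .
$$
We suppress the argument $X$. We claim that
$$
\mathbb E\min\{d^2,|d|\}\le Cv_n.\tag{22}
$$
If $p<2$, then $p/2<s_*$, and the claim follows from Lemma 2. If $p=2$, then $s_*=1<s_0$ and $d=\rho^n(X-\mathbb EX)/\bar g$. The tail estimate bounds the left side by $C\rho^{2n}$ when $\kappa>2$, and by $Cn\rho^{2n}$ when $\kappa=2$. Both bounds equal $Cv_n$.

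Since $1+d\ge1/\bar g$ and $\theta/p\le1/2$, we have $w^2\le C\theta^2\min\{d^2,|d|\}$. Therefore $\mathbb Ew^2\le C\theta^2v_n$.

**Step 2: Correlation with the coverage error:** Both $w$ and $\delta$ are increasing. The derivative of $v^{p/2}$ is at least $ch'(v)$ on $[1,\infty)$. Thus, for $x>x'$ with $d(x)\le1$,
$$
w(x)-w(x')\ge c\,\theta\,(\delta(x)-\delta(x')).
$$
Using primes for evaluation at $X'$, we obtain
$$
\mathbb E[\delta w]=\tfrac12\mathbb E[(\delta-\delta')(w-w')]\ge c\,\theta\,\mathbb E[(\delta-\delta')^2;\ d\le1,\ d'\le1].
$$

By (22), $\mathbb P(d>1)\le Cv_n$. Since $\delta\to0$ uniformly over ordinary states, (19) gives $\mathbb E[\delta^2;d>1]=o(v_n)$. Also, $\mathbb E[\delta'^2;d>1]\le Cv_n^2$. Removing the restrictions therefore changes the last expectation by $o(v_n)$. By (18),
$$
\mathbb E[\delta w]\ge c\,\theta\,v_n .
$$

**Step 3: Calibration:** The upper endpoint of $\mathcal C(Q_\tau)$ is $\bar Q(1+w(X_{t+1}))$ for a constant $\bar Q$. Because $f_x\le1$, every $y\in(0,2q]$ satisfies
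$$
\big|\mathbb P\big(\varepsilon_{t+\tau}>y(1+w(X_{t+1}))\big)-\mathbb P(\varepsilon_{t+\tau}>y)\big|\le2q\,\mathbb E|w|\le C\theta\sqrt{v_n}.
$$
Both probabilities decrease in $y$, and they equal $\alpha/2$ at $\bar Q$ and $q$, respectively. As $f(q)>0$, it follows that $|\bar Q-q|\le C\theta\sqrt{v_n}$. Now (17) and $\mathbb E\delta=0$ give
$$
\mathcal S(\mathcal C(Q_\tau))-\mathcal S_0\le-\tfrac4\alpha\bar Q\,\mathbb E[\delta w]+\tfrac2\alpha\mathbb E(\bar Q-q+\bar Qw)^2\le-(c\theta-C\theta^2)v_n .
$$
Together with (4), this proves (a).

**Step 4: Reduction for part (b):** From now on, constants may depend on $\theta$. If (1) fails, then at least one of the following holds:
$$
\text{(I)}\quad\kappa<2\ \text{ and }\ \kappa\le p,\qquad\qquad\text{(II)}\quad2s_0\le p\le\kappa .
$$
Define
$$
N(x)=\big(G_n(x)/G_n(0)\big)^{\theta/p},\qquad \lambda=\big(m(p/2)^n/G_n(0)\big)^{2/p}.
$$
If $p=2$ and $\rho=1$, then $G_n(0)=n+1$. Otherwise $p/2<\kappa$, so $1\le G_n(0)\le C$. In both cases, $\lambda\asymp\lambda_\tau\to0$. Subadditivity of $v^{p/2}$ gives
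$$
(\lambda x)^{\theta/2}\le N(x)\le\big(1+(\lambda x)^{p/2}\big)^{\theta/p}.\tag{23}
$$

After rescaling $Q$, the upper endpoint of $\mathcal C(Q)$ is $u=QN(X_{t+1})$. Take $x_0$ as in Appendix A.3. By (23), $N(x_0)\le2$ for large $n$. If $Q\le q/4$, then $|u-q|\ge q/2$ with probability at least $1/2$, and (21) bounds the excess score below by a constant. We may therefore assume that $Q>q/4$.

**Step 5: Case (I):** For a sufficiently large constant $K$, (23) gives $u\ge q+1$ on $\{\lambda X_{t+1}>K\}$. By (21) and the tail estimate, the excess score is at least $c\lambda^\kappa-Cv_n$.

Here $s_*=\min\{\kappa/2,s_0\}<1$, so $\xi\le-1/2$. Moreover,
$$
m(s_*)\le m(\kappa/2)\le m(p/2)^{\kappa/p},
$$
where the second inequality is Jensen's. Hence
$$
v_n=o(\lambda^\kappa).\tag{24}
$$
When $p=2$ and $\rho=1$, (24) holds because $v_n$ is exponentially small. This proves (b) in case (I).

**Step 6: Case (II):** Here $s_*=s_0$ and $1\le G_n(0)\le G_n(2x_0)\le C$. Put $D_n=G_n(2x_0)-G_n(x_0)$. Then $QN(2x_0)-QN(x_0)\ge cD_n$. Since $N$ is increasing, $|u-q|\ge cD_n$ on at least one of the events $\{X_{t+1}\le x_0\}$ and $\{X_{t+1}\ge2x_0\}$. By (21), it suffices to show that $v_n=o(D_n^2)$.

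Reversing the order of the steps shows that $U_n/\Pi_n$ has the law of $W_n=\sum_{k=0}^ne^{-S_k}$, also after tilting. By (11),
$$
D_n=m(p/2)^n\,\mathbb E^{(p/2)}\big[(W_n+2x_0)^{p/2}-(W_n+x_0)^{p/2}\big].
$$
There are three possibilities.

- If $p>2s_0$, the tilted walk has positive drift, so $W_\infty<\infty$. Thus $D_n\ge c\,m(p/2)^n$, while $m(p/2)>m(s_0)$.
- If $p=2s_0=2$, then $D_n=x_0\,m(s_0)^n$, while $\xi<0$.
- If $p=2s_0<2$, then (15) for the walk $-S$ gives $D_n\ge cn^{-1/2}m(s_0)^n$, while $\xi\le-3/2$.

In each case, $v_n=o(D_n^2)$. ∎

### A.6 Proof of Theorem 2

The relation $\Delta_\tau=o(\lambda_\tau^\kappa)$ follows from (4) and (24). After a deterministic rescaling, the calibration scores are $\varepsilon_i/N(X_{i-n})$ and the issued interval is $N(X_{t+1})J_t$.

Choose $e_0>0$ so that $\mathbb P(|\eta|<2^{\theta/p}e_0)\le(1-\bar\alpha)/4$. Then choose $K\ge2$ so that $e_0K^{\theta/2}\ge q+1$. The event
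$$
B=\{\lambda X_{t+1}>K\}
$$
has probability at least $c\lambda^\kappa$. We show that, given $B$, the calibration scores are unlikely to be small enough to offset the inflated forecast.

**Step 1: Two ways to obtain a small score:** Fix $i\le t$. By (23) and $\sigma_i\ge1$,
$$
\big\{|\varepsilon_i|/N(X_{i-n})<e_0\big\}\subseteq\big\{|\eta_i|<2^{\theta/p}e_0\big\}\cup\big\{\lambda X_{i-n}>1\big\}.
$$
With the other innovations fixed, $X_{t+1}$ is nondecreasing in $|\eta_i|$. Hence $\mathbb P(B\mid|\eta_i|)$ is nondecreasing in $|\eta_i|$. Chebyshev's association inequality bounds the conditional probability of the first event on the right, given $B$, by $(1-\bar\alpha)/4$.

**Step 2: An earlier burst is unlikely:** Write $1+X_{t+1}=U'+\Pi'X_{i-n}$. The pair $(U',\Pi')$ is independent of $X_{i-n}$ and has the law of $(U_k,\Pi_k)$, where $k=t+1-i+n>n$. On $B$, either $\lambda U'>1$ or $\lambda\Pi'X_{i-n}>1$. Applying Markov's inequality with exponent $1/2$ to the second event gives
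$$
\mathbb P(B,\ \lambda X_{i-n}>1)\le\mathbb P(\lambda U_\infty>1)\,\mathbb P(\lambda X>1)+m(1/2)^n\,\mathbb E\big[(\lambda X)^{1/2};\lambda X>1\big].
$$
The right side is at most $C\lambda^\kappa(\lambda^\kappa+m(1/2)^n)=o(\lambda^\kappa)$, uniformly in $i\le t$.

**Step 3: From the window to the interval:** For large $n$, each score lies in $(-e_0,e_0)$ with conditional probability at most $(1-\bar\alpha)/2$ given $B$. By Markov's inequality, with conditional probability at least $1/2$, the fraction of such scores in the window is less than $1-\bar\alpha$. This holds for every $R$.

On that event, $J_t$ cannot be contained in $(-e_0,e_0)$. By (23), the issued interval then has an endpoint of absolute value at least $e_0K^{\theta/2}\ge q+1$. Inequality (21) gives
$$
\mathcal S(\hat\sigma_{t+\tau}^\theta J_t)-\mathcal S_0\ge c\,\mathbb P(B)-Cv_n,
$$
and (2) follows from (24).

**Step 4: The matching upper bound:** Let $p=2$ and $\theta=1$, so that $N(x)=\sqrt{1+\lambda x}$. Take $u=-l=qN(x)$. Using (17) when $|u-q|\le1$, and the Lipschitz bound otherwise,
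$$
\mathcal R_x(u)-\mathcal R_x(q)\le C\delta(x)^2+C\min\{(\lambda x)^2,(\lambda x)^{1/2}\}.
$$
Since $1\le\kappa<2$, equations (6), (18) and (24) bound the expectation by $C\lambda^\kappa$. Steps 4 and 5 of Appendix A.5 give the matching lower bound. This proves (3). ∎

## References

Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Annals of Probability* 41. arXiv:1101.1810.

Baillie, R. T. and Bollerslev, T. (1992). Prediction in dynamic models with time-dependent conditional variances. *Journal of Econometrics* 52.

Cho, J. B. and Matteson, D. S. (2026). Volatility-corrected prediction intervals: Locally adaptive uncertainty quantification for probabilistic time-series forecasting. arXiv:2610.31621.

Christoffersen, P. F. and Diebold, F. X. (2000). How relevant is volatility forecasting for financial risk management? *Review of Economics and Statistics* 82.

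Diebold, F. X. and Kilian, L. (2001). Measuring predictability: Theory and macroeconomic applications. *Journal of Applied Econometrics* 16.

El Halabi, L. and Brandt, A. (2026). Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251.

Geiger, J., Kersting, G. and Vatutin, V. A. (2003). Limit theorems for subcritical branching processes in random environment. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 39.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems* 34.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1.

Guivarc'h, Y. and Liu, Q. (2001). Propriétés asymptotiques des processus de branchement en environnement aléatoire. *Comptes Rendus de l'Académie des Sciences, Série I* 332.

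Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association* 113.

Li, Z. and Xu, W. (2018). Asymptotic results for exponential functionals of Lévy processes. *Stochastic Processes and their Applications* 128. arXiv:1601.02363.

Mikosch, T. and Stărică, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Annals of Statistics* 28.

Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Wong, E. (1964). The construction of a class of stationary Markoff processes. *Proceedings of Symposia in Applied Mathematics* 16.

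Zaffran, M., Féron, O., Goude, Y., Josse, J. and Dieuleveut, A. (2022). Adaptive conformal predictions for time series. *International Conference on Machine Learning*. arXiv:2202.07282.
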